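\documentclass[11pt,a4paper]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Hd}{\mathsf{H}}
\newcommand{\dd}{\partial\bar\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How Many Features Does a Forecast Need?\\ Sharp Limits of Forecast-driven Dimension Reduction at Every Horizon}
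\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mortality rates and other large panels are usually compressed into a few features before they are forecast. We determine how much accuracy this compression must cost, relative to the best linear forecast from the whole panel. For every sequence of dynamic principal component variances, every number $m$ of features and every horizon $H$, we find the worst-case excess forecasting error, up to absolute constants in the error and in $m$. The components fall into three tiers. The first $m/H$ enter through the geometric mean of their standard deviations, the following ones up to the $m$-th through the sum of their standard deviations, and the rest through the sum of their variances. A two-step hierarchy of features attains the bound at all horizons up to $H$ simultaneously, and no linear features have a better guarantee even at the single horizon $H$. No factor model, smoothness or eigengap is assumed, and the bounds do not depend on the number of series. In particular, if $r$ components explain all but a fraction $\delta$ of the variance and $H\le1/\delta$, an excess error of order $\delta$ requires order $rH\log(1/\delta)/\log(1+H)$ features in the worst case. For all longer horizons the order is $r/\delta$.
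\end{abstract}

\noindent{\it Keywords:} Dimension reduction; dynamic principal components; high dimensional time series; long-horizon forecasting; minimax error.

\section{Introduction}

Life insurers and pension schemes value their liabilities with death rates projected decades ahead, for about a hundred ages at once. Since \citet{LC1992}, the usual approach has been to summarize the ages by a few time series, forecast these features, and map the result back to the ages. The number of features is normally chosen from the share of variance they explain. That share measures fit. It does not say how much of the panel's information about its own future has been lost.

\citet{HHY2021} address this point by asking for a dimension reduction that is optimal for forecasting. Their forecast-driven hierarchical factor model (FHFM) combines features of high predictability, following \citet{BT1977} and \citet{LYB2011}, with features of high variance. They use one set of features for horizons of 1 to 25 years, and find that the ranking of methods on US mortality data changes with the horizon. Their theory bounds the one-step error in terms of the unexplained variance, the estimation error and the unspecified errors made in forecasting the features. It makes no comparison with the optimal forecast. The question behind their work therefore remains: \emph{how close to the optimal forecast can $m$ features come, and how does the answer depend on the horizon?}

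We answer this question in the minimax sense for stationary panels. Let $s_1\ge s_2\ge\cdots$ be the standard deviations of the dynamic principal components of \citet{B1975}. We allow any features that are linear in the present and past of the panel. With $m$ features and horizon $H$, the worst-case excess mean squared error is
\begin{equation}\label{eq:psi}
\Psi_H(m)=\frac1m\Bigg\{n\,(s_1\cdots s_n)^{1/n}+\sum_{j=n+1}^{m}s_j\Bigg\}^2+\sum_{j>m}s_j^2,
\qquad n=\lfloor m/H\rfloor ,
\end{equation}
up to absolute constant factors in the error and in $m$. The first summand in braces is zero when $n=0$.

The last sum in \eqref{eq:psi} is the unexplained variance. The other term can be much larger, and three consequences follow. First, if $s_j=j^{-\alpha}$, the unexplained variance gives the right order at all horizons exactly when $\alpha<1$. For $\alpha>1$ the error is of order $1/m$ as long as $m\le H$, however large $\alpha$ is. Second, the cost stops growing once $H$ exceeds $m$, so a given accuracy can be reached at arbitrarily long horizons with a bounded number of features. Third, tailoring the features to one horizon gains only constants in the worst case over using one set for all horizons up to it.

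The closest earlier work concerns one-sided versions of Brillinger's components, which use future observations. \citet{FHLR2005}, \citet{FHLZ2015} and \citet{G2024} obtain one-sided estimators or representations of the common component of a dynamic factor model as the number of series diverges. \citet{PSY2019} define one-sided components without a model and prove consistency under a factor model. \citet{BDB2021} and \citet{PY2025} choose features by minimizing a forecasting loss directly. These papers do not bound the excess error at a given number of features in terms of the horizon, and we know of no earlier lower bound of this kind.

The main difficulty is that the forecast of a process of low dynamic rank can have high dynamic rank. We control this growth by a weak-type inequality whose constant does not depend on the horizon. It gives good features for any weighted average of horizons. A fixed-point argument and a threshold lemma for random subspaces then turn the average into a maximum, with no logarithmic loss. The sources of the analytic ideas are credited where they are used.

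Section \ref{sec:model} sets up the problem and constructs the features, and Section \ref{sec:rel} compares them with existing methods. Section \ref{sec:theory} states the theorems, Section \ref{sec:ex} evaluates them in examples, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\tr}$ for the sum of singular values. The conjugate transpose of $S$ is $S^*$, and $\preceq$ is the semidefinite order. The unit disc and circle are $\D$ and $\T$. An integral with no stated measure is over $\T$ with respect to normalized arc length $\sigma$, and $\|g\|_2^2=\int|g|^2$. The Hardy spaces are $\Hd^2$ and $\Hd^\infty$, and $[\,\cdot\,]_+$ is the orthogonal projection of $L^2$ onto $\Hd^2$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means that $a/b$ is bounded above and below.

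\section{Model and Construction}\label{sec:model}

\subsection{The Forecasting Problem}

Let $y_t\in\R^P$, $t\in\mathbb Z$, be the panel. For mortality, one may take the centered yearly changes of the log death rates at $P$ ages. Let $L$ be the lag operator.

\begin{assu}[Stationarity]\label{a1}
The process $y_t$ has mean zero, is covariance stationary, and has a spectral density $f$ on $\T$. We normalize $f$ so that a filtered process $T(L)y_t$ has spectral density $TfT^*$ and covariance matrix $\int TfT^*$.
\end{assu}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $f$ at each frequency, with $\lambda_j=0$ for $j>P$. The $j$-th dynamic principal component has variance $\int\lambda_j$.

\begin{assu}[Component variances]\label{a2}
For a given positive, nonincreasing, square summable sequence $s=(s_j)$, we have $\int\lambda_j\le s_j^2$ for all $j$.
\end{assu}

Every process in Assumption \ref{a1} satisfies Assumption \ref{a2} for a suitable $s$. Let $\cF(s)$ be the class of processes, of any dimension, that satisfy both. For $j\ge1$ put
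\[
G_j=(s_1\cdots s_j)^{1/j},\qquad B_j=\sum_{i>j}s_i^2 .
\]
Let $\chi^{(j)}_t$ be the two-sided filter of $y_t$ that projects onto the first $j$ eigenvectors of $f$. We choose the eigenvectors measurably and conjugate-symmetrically, so that $\chi^{(j)}_t$ is real. The remainder $y_t-\chi^{(j)}_t$ has variance at most $B_j$ and is orthogonal to $\chi^{(j)}$ at all leads and lags.

For a process $x$, let $\cH_t(x)$ be the closed linear span of the coordinates of $x_u$, $u\le t$. Let $\cP_t$ be the coordinatewise projection onto $\cH_t(y)$, so that $\cP_ty_{t+h}$ is the best linear forecast. For a random vector $\xi$ and a subspace $\mathcal S$, let $\dist^2(\xi,\mathcal S)$ be the sum of the mean squared distances of the coordinates of $\xi$ from $\mathcal S$.

A \emph{derived process} is a real vector process $v_t$ obtained by shifting in time a vector $v_0$ with coordinates in $\cH_\infty(y)$. A set of $m$ \emph{causal features} is an $m$-dimensional derived process $k_t$ with coordinates in $\cH_t(y)$. Let $\cP^k_t$ be the projection onto $\cH_t(k)$. The \emph{excess error} of the features at horizon $h\ge0$ is
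\begin{equation}\label{eq:R}
R_h(k)=\E|y_{t+h}-\cP_t^ky_{t+h}|^2-\E|y_{t+h}-\cP_ty_{t+h}|^2=\dist^2\big(\cP_ty_{t+h},\cH_t(k)\big).
\end{equation}
At $h=0$ this is the error in fitting the current observation. We study
\[
\cR_H(m)=\sup_{y\in\cF(s)}\ \inf_{k}\ \max_{0\le h\le H}R_h(k),
\]
where the infimum is over all sets of at most $m$ causal features.

\subsection{Hierarchical Features}\label{sec:hier}

Fix integers $m,H\ge1$ and let $n=\lfloor m/H\rfloor$. The construction uses $O(m)$ features.

\subsubsection*{The First Step}
The budget allows us to store the whole forecast path of about $n$ series. We spend it on the $n$ leading components. For a $P\times15n$ matrix $W_1$, put
\[
\xi_t=W_1^\top\cP_t\chi_t^{(n)},\qquad k^{(1)}_t=\big(\xi_t,\ \cP_t\xi_{t+1},\dots,\cP_t\xi_{t+H}\big).
\]
Let $\widetilde\chi_t$ be the projection of $\chi^{(n)}_t$ onto $\cH_t(\xi)$. The features $k^{(1)}$ forecast $\widetilde\chi$ without loss at all horizons up to $H$. If $n=0$, this step is omitted and $\chi^{(0)}_t=\widetilde\chi_t=0$.

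\subsubsection*{The Second Step}
The remaining part of the first $m$ components is $v_t=\chi^{(m)}_t-\widetilde\chi_t$. Its forecast path is too large to store, so we compress it across series and horizons together. For horizons $h_1,\dots,h_J$, a probability vector $\pi$ and a matrix $W_2$ with $O(m)$ columns, put
\begin{equation}\label{eq:step2}
k_t^{(2)}=W_2^\top x^\pi_t,\qquad x_t^\pi=\big(\sqrt{\pi_i}\,\cP_tv_{t+h_i}\big)_{i\le J}.
\end{equation}
The horizons are placed so that the predictable variance of $v$ changes little between them, and $\pi$ is chosen to balance the errors at these horizons. The proofs show that standard Gaussian matrices $W_1$ and $W_2$ succeed with positive probability. Components beyond the $m$-th are discarded.

\subsection{Forecasting}

Let $k=(k^{(1)},k^{(2)})$. The fitted value $\cP^k_ty_t$ is a regression of the panel on current and lagged features, and $\cP^k_ty_{t+h}=\cP^k_t\cP^k_{t+h}y_{t+h}$. The forecast in \eqref{eq:R} thus has the Lee--Carter form: forecast the features jointly from their own history, and insert the results in the fitted regression.

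\section{Relationship with Existing Methods}\label{sec:rel}

\subsection{Contemporaneous Features}

Static PCA, the autocovariance method of \citet{LYB2011} and the FHFM all produce features $k_t=W^\top y_t$, and differ only in $W$. No choice of $W$ gives a guarantee like \eqref{eq:psi}, because series of small variance can act as leading indicators with different delays.

\begin{prop}\label{prop}
Let $J\ge m$ and $\kappa>0$, and let $\eta_t,x_{1t},\dots,x_{Jt}$ be independent standard white noises. Put
\[
z_t=\eta_t+J^{-1/2}\sum_{j=1}^Jx_{j,t-j},\qquad y_t=(z_t,\kappa x_{1t},\dots,\kappa x_{Jt})^\top .
\]
One dynamic principal component leaves a variance of at most $J\kappa^2$. Nevertheless, any $m$ features $k_t=W^\top y_t$ have $R_1(k)\ge2^{1-m/J}-1$.
\end{prop}

Here the variance that is predictable one step ahead equals $1$, and the single causal feature $\cP_tz_{t+1}$ captures all of it. Contemporaneous features lose almost all of it when $J$ is large, even if the unexplained variance is negligible. This is why we allow features to be filters.

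\subsection{Dynamic Principal Components}

Brillinger's first $m$ components reconstruct the panel with error $\int\sum_{j>m}\lambda_j$, which is optimal among two-sided filters. One-sided components, such as those of \citet{PSY2019}, minimize a version of $R_0$. A small value of $R_0$ does not control $R_1$: in Proposition \ref{prop} the feature $z_t$ has $R_0\le J\kappa^2$ and $R_1=1$. The components of \citet{PY2025} target a chosen horizon. At the population level they are causal features, so the lower bound below applies to them and to all the other one-sided linear methods mentioned above.

\section{Minimax Properties}\label{sec:theory}

Let $A_H(m)=nG_n+\sum_{j=n+1}^ms_j$, where $n=\lfloor m/H\rfloor$ and $nG_n=0$ if $n=0$. Then $\Psi_H(m)=A_H(m)^2/m+B_m$.

\begin{thm}\label{thm1}
Let $s$ be as in Assumption \ref{a2}, and let $m,H\ge1$ be integers.
\begin{enumerate}
\item[(a)] For every $y\in\cF(s)$, the construction of Section \ref{sec:hier} gives at most $Cm$ causal features with
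\[
\max_{0\le h\le H}R_h(k)^{1/2}\le B_m^{1/2}+\frac{C\,A_H(m)}{\sqrt m}.
\]
\item[(b)] There is a Gaussian process in $\cF(s)$ for which every set of at most $m/4$ causal features has $R_H(k)\ge\Psi_H(m)/64$.
\end{enumerate}
Consequently $c\,\cR_H(Cm)\le\Psi_H(m)\le64\,\cR_H(m/4)$.
\end{thm}

\begin{remark}
By the inequality of arithmetic and geometric means, $A_H(m)$ is nondecreasing in $H$. It rises from $mG_m$ at $H=1$ to $s_1+\dots+s_m$ for all $H>m$. Lengthening the horizon thus replaces a geometric mean by an arithmetic mean.
\end{remark}

\begin{remark}
The processes in (b) contain delayed copies of one signal. In a mortality table this is a cohort effect: a shock tied to the year of birth reaches each age one year after it reached the previous age.
\end{remark}

The bound for the second step holds for any target, so we state it separately. For a derived process $v$ with spectral density $f_v$, define
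\[
\|v\|_*^2=\int\big(\tr f_v^{1/2}\big)^2 .
\]
If $v_t=T(L)y_t$, then $\tr f_v^{1/2}=\|Tf^{1/2}\|_{\tr}$, so $\|\cdot\|_*$ satisfies the triangle inequality. If $f_v$ has rank at most $r$ almost everywhere, then
\begin{equation}\label{eq:rank}
\E|v_t|^2\le\|v\|_*^2\le r\,\E|v_t|^2 .
\end{equation}

\begin{thm}\label{thm2}
Under Assumption \ref{a1}, let $v$ be any derived process. For all integers $m,H\ge1$ there are at most $Cm$ causal features of the form \eqref{eq:step2} such that
\[
\max_{0\le h\le H}\dist^2\big(\cP_tv_{t+h},\cH_t(k)\big)\le\frac{C\|v\|_*^2}{m}.
\]
\end{thm}

\begin{remark}
Since the bounds hold for the maximum over horizons, they also hold for every sum $\sum_{h\le H}w_hy_{t+h}$ or $\sum_{h\le H}w_hv_{t+h}$ with $\sum|w_h|\le1$. One set of features therefore serves for average mortality improvements over any period and under any discount rate.
\end{remark}

\section{Examples}\label{sec:ex}

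The first two examples describe panels, such as smooth age curves, whose component variances decay without a gap.

\begin{cor}\label{cor1}
(a) Let $s_j=j^{-\alpha}$ with $\alpha>1/2$. With constants depending only on $\alpha$,
\[
\cR_H(m)\asymp m^{1-2\alpha}\times
\begin{cases}
1,&\alpha<1,\\
\log^2\big(1+\min(m,H)\big),&\alpha=1,\\
\min(m,H)^{2\alpha-2},&\alpha>1.
\end{cases}
\]
(b) Let $s_j=e^{-j}$ and $0<\epsilon\le c$. The least $m$ with $\cR_H(m)\le\epsilon$ is of order $H\log\{1+1/(H\epsilon)\}$.
\end{cor}

In (a) the unexplained variance is of order $m^{1-2\alpha}$, so the second factor is the cost of the horizon. In (b), order $\log(1/\epsilon)$ features fit the data, while order $1/\epsilon$ are needed at long horizons. The next example is an approximate factor structure.

\begin{cor}\label{cor2}
Let $K\ge C$, $0<\delta\le1/(256K)$ and $\bar H=\min(H,1/\delta)$. Consider all processes satisfying Assumption \ref{a1} with $\E|y_t|^2\le1$ and $\int\sum_{j>r}\lambda_j\le\delta$, where $r\ge1$. The least number of causal features that guarantees $\max_{h\le H}R_h\le K\delta$ for all of them is of order
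\[
r\,\bar H\,\frac{\log(1/\delta)}{\log(1+\bar H)},
\]
with constants depending only on $K$. The order is the same if only $R_H\le K\delta$ is required.
\end{cor}

\section{Conclusion}\label{sec:con}

We have found the worst-case cost of dimension reduction for linear forecasting, for every sequence of component variances and every horizon. The result supports the view of \citet{HHY2021} that features for forecasting must account for both variation and predictability, and that a hierarchy can do so. It also shows that the features must in general use lagged observations, and that their number should depend on the horizon.

The results concern population quantities, and the constants are not optimized. A particular panel may need far fewer features than the worst panel with the same component variances. We have not addressed how to estimate the features from a sample whose length is comparable to the number of series.

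\begin{thebibliography}{99}\small

\bibitem[Barratt et~al.(2021)]{BDB2021} Barratt, S., Dong, Y. and Boyd, S. (2021). Low rank forecasting. arXiv:2101.12414.

\bibitem[Box and Tiao(1977)]{BT1977} Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. \emph{Biometrika} 64, 355--365.

\bibitem[Brillinger(1975)]{B1975} Brillinger, D. R. (1975). \emph{Time Series: Data Analysis and Theory}. Holt, Rinehart and Winston.

\bibitem[Fefferman and Stein(1972)]{FS1972} Fefferman, C. and Stein, E. M. (1972). $H^p$ spaces of several variables. \emph{Acta Math.} 129, 137--193.

\bibitem[Forni et~al.(2005)]{FHLR2005} Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2005). The generalized dynamic factor model: one-sided estimation and forecasting. \emph{J. Amer. Statist. Assoc.} 100, 830--840.

\bibitem[Forni et~al.(2015)]{FHLZ2015} Forni, M., Hallin, M., Lippi, M. and Zaffaroni, P. (2015). Dynamic factor models with infinite-dimensional factor spaces: one-sided representations. \emph{J. Econometrics} 185, 359--371.

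\bibitem[Gersing(2024)]{G2024} Gersing, P. (2024). On the existence of one-sided representations for the generalised dynamic factor model. arXiv:2410.18159.

\bibitem[Gohberg and Krein(1970)]{GK1970} Gohberg, I. C. and Krein, M. G. (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society.

\bibitem[Halko et~al.(2011)]{HMT2011} Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Review} 53, 217--288.

\bibitem[He et~al.(2021)]{HHY2021} He, L., Huang, F. and Yang, Y. (2021). A forecast-driven hierarchical factor model with application to mortality data. arXiv:2102.04123.

\bibitem[Kindler and O'Donnell(2012)]{KO2012} Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. \emph{Proc. 27th IEEE Conference on Computational Complexity}.

\bibitem[Knaster et~al.(1929)]{KKM1929} Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.} 14, 132--137.

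\bibitem[Lam et~al.(2011)]{LYB2011} Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. \emph{Biometrika} 98, 901--918.

\bibitem[Lee and Carter(1992)]{LC1992} Lee, R. D. and Carter, L. R. (1992). Modeling and forecasting US mortality. \emph{J. Amer. Statist. Assoc.} 87, 659--671.

\bibitem[Pe\~na et~al.(2019)]{PSY2019} Pe\~na, D., Smucler, E. and Yohai, V. J. (2019). Forecasting multiple time series with one-sided dynamic principal components. \emph{J. Amer. Statist. Assoc.} 114, 1683--1694.

\bibitem[Pe\~na and Yohai(2025)]{PY2025} Pe\~na, D. and Yohai, V. J. (2025). Forecasting high dimensional time series with dynamic dimension reduction. arXiv:2509.19418.

\bibitem[Randrianantoanina(1998)]{R1998} Randrianantoanina, N. (1998). Hilbert transform associated with finite maximal subdiagonal algebras. \emph{J. Austral. Math. Soc. Ser. A} 65, 388--404.

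\bibitem[Rossman(2020)]{R2020} Rossman, B. (2020). Thresholds in the lattice of subspaces of $\mathbb F_q^n$. \emph{Proc. LATIN 2020}.

\bibitem[Treil and Wick(2005)]{TW2005} Treil, S. and Wick, B. D. (2005). The matrix-valued $H^p$ corona problem in the disk and polydisk. \emph{J. Funct. Anal.} 226, 138--172.

\bibitem[Uchiyama(2006)]{U2006} Uchiyama, M. (2006). Subadditivity of eigenvalue sums. \emph{Proc. Amer. Math. Soc.} 134, 1405--1412.

\bibitem[Wiener and Masani(1957)]{WM1957} Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. \emph{Acta Math.} 98, 111--150.

\end{thebibliography}

\appendix
\section{Appendix: Proof of Theorems}

Filters with complex coefficients may be used to bound distances, since taking real parts does not increase the distance to a real variable. A distance from $\cH_t(W^\top x)$ is an infimum, over finite filters, of continuous functions of $W$. It is therefore upper semicontinuous and measurable in $W$. For a stationary process $x$ with spectral density $f_x$, and for $\gamma\ge0$, define
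\[
D_x(\gamma)=\inf\Big\{\int\tr(Qf_x):\ Q\text{ measurable},\ 0\prec Q\preceq I,\ \log\det Q\ge-\gamma\text{ a.e.}\Big\}.
\]

\subsection*{Useful Lemmas}

Lemmas \ref{lem:green} and \ref{lem:white} collect standard facts. Lemmas \ref{lem:gauss} and \ref{lem:first} concern recovery at horizon zero. Lemmas \ref{lem:weak} and \ref{lem:thr} deal with the horizon.

On $\D$ let $d\mu=\frac2\pi\log\frac1{|z|}\,dA$, where $dA$ is area measure, and let $\partial=\partial/\partial z$. For $b\ge0$ on $\D$, let $\|b\|_{\rm C}$ be the least constant such that $\int_\D|g|^2b\,d\mu\le\|b\|_{\rm C}\|g\|_2^2$ for all $g\in\Hd^2$. The same inequality then holds for vector and matrix functions $g$.

\begin{lem}\label{lem:green}
(a) If $F$ is smooth on $\D$, $F(0)=0$ and $F(\rho\,\cdot)\to F$ in $L^1(\T)$ as $\rho\uparrow1$, then $|\int F|\le\int_\D|\dd F|\,d\mu$.

(b) If $g\in\Hd^2$, then $\int_\D|g'|^2d\mu\le\|g\|_2^2$.

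(c) If $\varphi$ is smooth and subharmonic on $\D$ and $0\le\varphi\le\beta$, then $\|\dd\varphi\|_{\rm C}\le e\beta$.
\end{lem}

\begin{proof}
Green's formula reads $\int F(\rho\,\cdot)-F(0)=\frac2\pi\int_{|z|<\rho}\dd F\,\log(\rho/|z|)\,dA$. It gives (a), and it gives (b) with $F=|g|^2$. Part (c) is A.~Uchiyama's lemma. Scale to $\beta=1$ and apply the formula to $F=e^\varphi|g|^2$, for which $\dd F=e^\varphi(|g|^2\dd\varphi+|g'+g\,\partial\varphi|^2)\ge|g|^2\dd\varphi$.
\end{proof}

\begin{lem}\label{lem:white}
(a) If $0\prec Q\preceq I$ and $S\succeq0$, then $\log\det(I+S)\le-\log\det Q+\tr(QS)$.

Let $\nu$ be integrable on $\T$ and bounded below by a positive constant, and let $o\in\Hd^2$ be outer with $|o|^2=\nu$.

(b) If $S\succeq0$ is measurable and $\log\det(I+S/\nu)\le\beta$ a.e., there is a matrix function $N$ with $N,N^{-1}\in\Hd^\infty$ and $N(I+S/\nu)N^*=I$ on $\T$. On $\D$ it satisfies $\|N\|\le1$ and $|\det N|^2\ge e^{-\beta}$.

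(c) If $f_x/\nu$ is bounded and $oT\in\Hd^2$, the coordinates of $T(L)x_t$ lie in $\cH_t(x)$.
\end{lem}

\begin{proof}
For (a), apply $\log\det Y\le\tr(Y-I)$ to $Y=Q+Q^{1/2}SQ^{1/2}$. For (b), note that $I\preceq I+S/\nu\preceq e^\beta I$. Such a function equals $MM^*$ with $M,M^{-1}\in\Hd^\infty$ \citep{WM1957}. Take $N=M^{-1}$ and apply the maximum principle to $N$ and $\det M$. For (c), polynomial multiples of an outer function are dense in $\Hd^2$, so $T$ is a limit of polynomials in $L^2(\nu)$.
\end{proof}

The next lemma is a one-sided analogue of Gaussian sketching \citep{HMT2011}. Its analytic part adapts Wolff's proof of the corona theorem, in the form given by \citet{TW2005}.

\begin{lem}\label{lem:gauss}
Let $x$ be a real stationary process with mean zero and a spectral density. Let $W$ have $d\ge15$ independent standard Gaussian columns. For every $\gamma\ge0$,
\[
\E_W\dist^2\big(x_t,\cH_t(W^\top x)\big)\le Ce^{4\gamma/d}D_x(\gamma).
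\]
\end{lem}

\begin{proof}
\emph{Reduction to one missing direction.} Let $p=d+1$, and let $w$ be a further independent Gaussian column. The left side equals $\E\dist^2(w^\top x_t,\cH_t(W^\top x))$. The law of $V=[W,w]$ is invariant under right multiplication by orthogonal matrices. Hence the left side is $\E_V\E_u\,\varepsilon(V,u)$, where $u$ is uniform on the unit sphere of $\R^p$, $\xi_t=V^\top x_t$, and $\varepsilon(V,u)$ is the squared distance of $u^\top\xi_t$ from $\cH_t((I-uu^\top)\xi)$.

Fix $V$, a function $Q$ admissible in $D_x(\gamma)$, and $\epsilon>0$. Put
\[
\nu=p^{-1}\tr\big(V^\top f_x^{1/2}Qf_x^{1/2}V\big)+\epsilon,\qquad\lambda=1+\gamma/p .
\]
Lemma \ref{lem:white}(a) gives $\log\det(I+f_\xi/\nu)=\log\det(I+f_x^{1/2}VV^\top f_x^{1/2}/\nu)\le p\lambda$. Also $\E_V\int\nu=\int\tr(Qf_x)+\epsilon$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\E_u\,\varepsilon(V,u)\le Ce^{4\lambda}\int\nu .
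\end{equation}
Take $o$ and $N$ from Lemma \ref{lem:white} with $S=f_\xi$, and put $\theta=Nu$. Suppose that a vector function $\omega\in\Hd^2$ solves $\theta^\top\omega=o$. Then $a=N^\top\omega/o$ satisfies $u^\top(a-u)=0$. By Lemma \ref{lem:white}(c), $a(L)^\top\xi_t-u^\top\xi_t$ lies in $\cH_t((I-uu^\top)\xi)$. Thus
\begin{equation}\label{eq:omega}
\varepsilon(V,u)\le\int a^\top f_\xi\,\bar a\le\|\omega\|_2^2 .
\end{equation}

\emph{Moments of $\theta$.} For real positive definite $S$, a Gaussian integral in polar coordinates gives $\E_u(u^\top Su)^{-p/2}=(\det S)^{-1/2}$. Apply this to the entrywise real part of $N^*N$. Its determinant is at least $\det N^*N$, by concavity of $\log\det$. With Jensen's inequality we obtain $\E_u|\theta|^{-q}\le e^{q\lambda/2}$ for $0<q\le p$. The fourth moments of $u$ give $\E_u|\theta'|^4\le3|N'|^4/p^2$. Since $p\ge16$, the function $b=\E_u(|\theta'|^2|\theta|^{-8})$ satisfies $b\le\sqrt3\,e^{4\lambda}|N'|^2/p$. Lemma \ref{lem:green}(c) with $\varphi=|N|^2/p$ yields
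\begin{equation}\label{eq:b}
\|b\|_{\rm C}\le Ce^{4\lambda}.
\end{equation}

\emph{The solution of least norm.} The map $\omega\mapsto\theta^\top\omega$ is onto $\Hd^2$, because $u^\top N^{-1}\theta=1$. Let $\omega$ be the solution of least norm. It depends continuously on $u$ and lies in the range of the adjoint map. Hence $\omega=[\bar\theta\phi]_+=\bar\theta\phi-\bar\eta$ with $\phi,\eta\in\Hd^2$ and $\eta(0)=0$. With $\Pi=I-\theta\theta^*/|\theta|^2$, we have on $\T$ the pointwise orthogonal decomposition $\omega=o\bar\theta/|\theta|^2-\overline{\Pi\eta}$. Therefore
\begin{equation}\label{eq:Y}
\E_u\|\omega\|_2^2\le e^\lambda\|o\|_2^2+Y,\qquad Y=\E_u\|\Pi\eta\|_2^2<\infty .
\end{equation}
Since $\int\omega^\top\eta=0$, we have $\|\Pi\eta\|_2^2=\int F$ with $F=o\,\theta^*\eta/|\theta|^2$. This function meets the conditions of Lemma \ref{lem:green}(a), as $|\theta|$ is bounded above and below.

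The exterior product $g=\theta\wedge\eta$ is in $\Hd^2$, and $|g|=|\theta||\Pi\eta|\le|\Pi\eta|$. So $\E_u\|g\|_2^2\le Y$. With inner products linear in the first argument, differentiation gives
\[
\bar\partial F=\frac{o\,\langle g,\theta\wedge\theta'\rangle}{|\theta|^4},\qquad
\dd F=\frac{\langle(og)',\theta\wedge\theta'\rangle}{|\theta|^4}-\frac{2o\,\langle g,\theta\wedge\theta'\rangle\,\theta^*\theta'}{|\theta|^6}.
\]
Using $|\theta|\le1$, we get
\[
Y\le\E_u\int_\D\big(|o||g'|+|o'||g|+2|o||g||\theta'|\big)\frac{|\theta'|}{|\theta|^4}\,d\mu .
\]
By the Cauchy--Schwarz inequality, the three terms are at most
\begin{gather*}
\Big(\int_\D|o|^2b\,d\mu\cdot\E_u\int_\D|g'|^2d\mu\Big)^{1/2},\qquad
\Big(\int_\D|o'|^2d\mu\cdot\E_u\int_\D|g|^2b\,d\mu\Big)^{1/2},\\
2\Big(\int_\D|o|^2b\,d\mu\cdot\E_u\int_\D|g|^2|\theta'|^2d\mu\Big)^{1/2}.
\end{gather*}
For the second term it is applied first in $u$ and then in $z$. Now use Lemma \ref{lem:green}(b), and Lemma \ref{lem:green}(c) with $\varphi=|\theta|^2$. Each term is at most $C\|b\|_{\rm C}^{1/2}\|o\|_2Y^{1/2}$, so $Y\le C\|b\|_{\rm C}\|o\|_2^2$. Together with \eqref{eq:omega}--\eqref{eq:Y}, this proves \eqref{eq:goal}.
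\end{proof}

\begin{lem}\label{lem:first}
Let $y\in\cF(s)$ and $n\ge1$. There is a $P\times15n$ matrix $W_1$ for which the first step gives $\E|\chi_t^{(n)}-\widetilde\chi_t|^2\le CnG_n^2$.
\end{lem}

\begin{proof}
Write $\chi=\chi^{(n)}$ and $\ell=\log(G_n^2/s_n^2)\ge0$. Let $Q$ have eigenvalue $s_n^2/s_j^2$ on the $j$-th eigenvector of $f$ for $j\le\min(n,P)$, and eigenvalue $1$ on the others. Then $-\log\det Q\le n\ell$ and $\int\tr(Qf_\chi)\le ns_n^2$. Put
\[
\nu=n^{-1}\tr(Qf_\chi)+\lambda_{n+1}+s_n^2 .
\]
Then $\int\nu\le3s_n^2$ and $\log\det(I+f_\chi/\nu)\le n(1+\ell)$. Take $o$ and $N$ from Lemma \ref{lem:white} with $S=f_\chi$.

Let $X=[oN^*]_+$ and $T=XN/o$. By Lemma \ref{lem:white}(c), $(I-T(L))y_t$ has coordinates in $\cH_t(y)$. Its error as an estimate of $\chi_t$ is $T(L)\chi_t-(I-T(L))(y_t-\chi_t)$. The two parts are orthogonal, and $y-\chi$ has spectral density at most $\nu I$. Expanding the squares,
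\[
\E|\chi_t-\cP_t\chi_t|^2\le\int\big\{\tr(Tf_\chi T^*)+\nu|I-T|^2\big\}=\|X-oN^*\|_2^2+\int\nu\tr(I-N^*N).
\]
On $\T$ we have $\tr(I-N^*N)\le n$, because $f_\chi$ has rank at most $n$.

The norm $\|X-oN^*\|_2$ is the supremum of $|\int o\tr(N^*\eta)|$ over matrix functions $\eta\in\Hd^2$ with $\eta(0)=0$ and $\|\eta\|_2=1$. By Lemma \ref{lem:green}(a) and (b), each such integral is at most
\[
\int_\D|N'|\big(|o||\eta'|+|o'||\eta|\big)d\mu\le2\big\||N'|^2\big\|_{\rm C}^{1/2}\|o\|_2 .
\]
The function $\varphi=|N|^2-P-\log|\det N|^2$ takes values in $[0,n(1+\ell)]$ and has $\dd\varphi=|N'|^2$. Lemma \ref{lem:green}(c) now gives
\[
\E|\chi_t-\cP_t\chi_t|^2\le Cn(1+\ell)s_n^2 .
\]
Let $x_t=\cP_t\chi_t$. Since $f_x\preceq2f_\chi+2f_{\chi-x}$, the same $Q$ shows that $D_x(n\ell)\le Cn(1+\ell)s_n^2$. Apply Lemma \ref{lem:gauss} with $d=15n$, and then the triangle inequality. For some $W_1$,
\[
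\dist^2\big(\chi_t,\cH_t(W_1^\top x)\big)\le Cn(1+\ell)e^{4\ell/15}s_n^2\le Cne^\ell s_n^2=CnG_n^2 .\qedhere
\]
\end{proof}

The next lemma limits how far projection onto the past can spread the eigenvalues of a spectral density. It is modelled on the weak-type estimates for triangular truncation \citep{GK1970} and for the noncommutative Hilbert transform \citep{R1998}, and it borrows their use of positivity.

\begin{lem}\label{lem:weak}
If $v$ is a derived process and $x_t=\cP_tv_t$, then $D_x(\gamma)\le C\|v\|_*^2/\gamma$ for all $\gamma>0$.
\end{lem}

\begin{proof}
For a matrix $X$ and $\tau>0$, put $\psi_\tau(X)=\{\log\det(I+XX^*/\tau^2)\}^{1/2}$. Padding $X$ with zeros does not change $\psi_\tau$, so all matrices may be taken square.

\citet{U2006} proves the following. If $g\ge0$ is concave on $[0,\infty)$ with $g(0)=0$, then any unitarily invariant norm of $g((X^*X)^{1/2})$ is subadditive in $X$. The function $g(a)=\{\log(1+a^2)\}^{1/2}$ is concave, because $g'(a)^{-2}$ is the product of the increasing functions $1+a^2$ and $(1+a^2)\log(1+a^2)/a^2$. Taking the Frobenius norm, and using $\log(1+a^2)\le a$, we get
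\begin{equation}\label{eq:sub}
\psi_\tau(X_1+X_2)\le\psi_\tau(X_1)+\psi_\tau(X_2),\qquad\psi_\tau(X)^2\le\|X\|_{\tr}/\tau .
\end{equation}

\emph{Two moment bounds.} We claim that, for every matrix function $M\in L^2$,
\begin{equation}\label{eq:mom}
\int\psi_\tau([M]_+)^{2p}\le C\int\big(\|M\|_{\tr}/\tau\big)^p,\qquad p=1,3 .
\end{equation}
Write $M=M_1-M_2+iM_3-iM_4$ with $M_j\succeq0$ and $\tr M_j\le\|M\|_{\tr}$. By \eqref{eq:sub} and scaling, we may assume $M\succeq0$ and $\tau=1$. Put $b=\tr M$, $\psi=\psi_1$ and $Z=2[M]_+-\int M$. By \eqref{eq:sub} it suffices to bound the moments of $\psi(Z)$.

Let $\sigma_z$ be the Poisson measure of $z\in\D$. The Hermitian part of $Z(z)$ is $\int M\,d\sigma_z\succeq0$. Fix $z$, and let $Z_z$ be the function $Z$ minus the constant skew-Hermitian part of $Z(z)$. Then $(I+Z_z)(I+Z_z)^*\succeq I+Z_zZ_z^*$. In particular $1/\det(I+Z_z)$ is a bounded analytic function, so its log modulus at $z$ is at most the Poisson integral of its boundary log modulus. Therefore
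\[
\int\psi(Z_z)^2d\sigma_z\le2\int\log|\det(I+Z_z)|\,d\sigma_z\le2\log\det\big(I+Z_z(z)\big)\le2\int b\,d\sigma_z .
\]
As $Z_0=Z$, the choice $z=0$ proves the case $p=1$.

By \eqref{eq:sub}, $\psi(Z)$ differs from the constant $\psi(Z-Z_z)$ by at most $\psi(Z_z)$. For each arc there is a point $z$ such that normalized length on the arc is at most $C\sigma_z$, and $\int b\,d\sigma_z\le C\mathcal Mb$ on the arc. Here $\mathcal M$ is the Hardy--Littlewood maximal operator. Hence the sharp maximal function, which is the largest mean oscillation over arcs containing a given point, satisfies $\psi(Z)^\#\le C(\mathcal Mb)^{1/2}$. The inequality of \citet{FS1972} on the circle states that $\|g\|_{L^6}\le C(\|g^\#\|_{L^6}+\|g\|_{L^1})$. Since $\mathcal M$ is bounded on $L^3$, the case $p=3$ follows.

\emph{Interpolation.} By the Wold decomposition, $\cH_t(y)$ is the orthogonal sum of the remote past $\bigcap_u\cH_u(y)$ and $\cH_t(e)$, where $e_t$ is an orthonormal white noise of finite dimension. Write $v_t=M(L)e_t+v_t^\circ$, with $M\in L^2$ and $v^\circ_t$ in the remote past. Then $f_v=MM^*+f_{v^\circ}$ and $x_t=[M]_+(L)e_t+v^\circ_t$. Thus
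\[
f_x=XX^*,\qquad X=\big([M]_+,\ f_{v^\circ}^{1/2}\big).
\]
Now let $b=\tr f_v^{1/2}$. It bounds the trace norms of both $M$ and $f_{v^\circ}^{1/2}$. Given $\tau$, split these two functions into their parts on $\{b>\tau\gamma\}$ and on $\{b\le\tau\gamma\}$. Use \eqref{eq:sub}, \eqref{eq:mom} and Markov's inequality, with $p=1$ for the first part and $p=3$ for the second. This gives
\[
\sigma\{\psi_\tau(X)^2>\gamma\}\le\frac{C}{\tau\gamma}\int_{\{b>\tau\gamma\}}b+\frac{C}{(\tau\gamma)^3}\int_{\{b\le\tau\gamma\}}b^3 .
\]
At each frequency let $\tau_*=\inf\{\tau>0:\psi_\tau(X)^2\le\gamma\}$. Multiplying by $2\tau$ and integrating over $\tau>0$, we obtain $\int\tau_*^2\le C\gamma^{-2}\int b^2$.

Take $Q=(I+f_x/\tau_*^2)^{-1}$ where $f_x\ne0$, and $Q=I$ elsewhere. Then $\log\det Q\ge-\gamma$. Since $a/(1+a)\le\log(1+a)$, we also have $\tr(Qf_x)\le\gamma\tau_*^2$. Integration completes the proof.
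\end{proof}

The last lemma says that doubling the dimension of a random subspace makes failure very unlikely. \citet{R2020} proves a threshold theorem for subspaces over finite fields. The real case below uses the subadditivity of rotation sensitivity observed by \citet{KO2012}.

\begin{lem}\label{lem:thr}
Let $\mathcal B$ be a measurable family of subspaces of $\R^d$ that contains all subspaces of its members. Let $q_p$ be the probability that $p$ independent standard Gaussian vectors span a member of $\mathcal B$. If $q_m\le1/2$, then $q_{2m}\le e^{-c\sqrt m}$.
\end{lem}

\begin{proof}
The sequence $q_p$ is nonincreasing. Fix $p>m$, let $W$ be a $d\times p$ standard Gaussian matrix, and let $F(W)$ be the indicator that its column span is in $\mathcal B$. Write $F=\sum_jF_j$ for its Hermite expansion by degree.

For a unit vector $u\in\R^p$, let $\Gamma_u$ be conditional expectation given $W(I-uu^\top)$. As $F$ is invariant under right multiplication of $W$ by orthogonal matrices, $\E(F-\Gamma_uF)^2$ does not depend on $u$. For the last coordinate vector, compare $\Gamma_uF$ with the indicator that the first $p-1$ columns span a member of $\mathcal B$. This gives
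\begin{equation}\label{eq:infl}
\E(F-\Gamma_uF)^2\le q_{p-1}-q_p .
\end{equation}
The Hermite polynomials of degree $j$ form a space isometric to the symmetric tensors in $(\R^d\otimes\R^p)^{\otimes j}$. On it, $\Gamma_u$ acts as $(I-uu^\top)^{\otimes j}$ on the factors $\R^p$. We claim that, for uniform $u$,
\begin{equation}\label{eq:tensor}
\E_u\big\{I-(I-uu^\top)^{\otimes j}\big\}\succeq\tfrac15\min(1,j/p)\,I\quad\text{on }(\R^p)^{\otimes j}.
\end{equation}
Replacing some factors $I-uu^\top$ by $I$ decreases the left side, so we may assume $j\le p$.

Let $E_{ab}$ be the sum, over the $j$ tensor positions, of the matrix unit $e_ae_b^\top$ acting in that position. Put $S=\sum_{a,b}u_au_bE_{ab}$. This is a sum of $j$ commuting projections, and the operator in braces in \eqref{eq:tensor} is the projection onto its range. That projection dominates $2S/5-S^2/25$. We have $\E_uS=(j/p)I$ and
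\[
\E_uS^2=\frac1{p(p+2)}\Big(j^2I+\sum_{a,b}E_{ab}E_{ba}+\sum_{a,b}E_{ab}E_{ab}\Big).
\]
The first sum equals $jpI$ plus $j(j-1)$ transpositions of tensor positions, so it is at most $(jp+j^2)I$. The second sum is at most the first, by the Cauchy--Schwarz inequality and $E_{ab}^\top=E_{ba}$. Hence $\E_uS^2\preceq(5j/p)I$, and \eqref{eq:tensor} follows. Averaging \eqref{eq:infl} over $u$ now gives
\begin{equation}\label{eq:gap}
q_{p-1}-q_p\ge\frac15\sum_j\min(1,j/p)\,\E F_j^2 .
\end{equation}

Let $W'$ be an independent copy of $W$, and put
\[
\rho(\alpha)=\Pr\{F(W)\ne F(W\cos\alpha+W'\sin\alpha)\}=2\sum_j(1-\cos^j\alpha)\,\E F_j^2 .
\]
Let $l=\lceil\sqrt p\,\rceil$ and $\alpha=\pi/(2l)$. Rotating from $W$ to $W'$ in $l$ equal steps gives $2q_p(1-q_p)=\rho(\pi/2)\le l\rho(\alpha)$. Moreover $1-\cos^j\alpha\le2\min(1,j/p)$, so \eqref{eq:gap} gives $\rho(\alpha)\le20(q_{p-1}-q_p)$. Since $q_p\le1/2$ and $l\le2\sqrt p$,
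\[
q_{p-1}\ge q_p\Big(1+\frac1{40\sqrt p}\Big).
\]
Apply this for $p=m+1,\dots,2m$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm2}}

We may assume that $m$ exceeds a large absolute constant and that $a=\|v\|_*>0$. For causal features $k$, put
\[
r_h(k)=\dist^2\big(\cP_tv_{t+h},\cH_t(k)\big)=\E|\cP_tv_{t+h}|^2-\E|\cP_t^kv_{t+h}|^2 .
\]

\emph{Choice of horizons.} By stationarity, both terms on the right are nonincreasing in $h$. The first lies in $[0,a^2]$. Divide this interval into $m$ equal parts. For each part that contains $\E|\cP_tv_{t+h}|^2$ for some $h\in\{0,\dots,H\}$, keep the largest such $h$. We obtain horizons $h_1,\dots,h_J$, with $J\le m$, such that for every $k$
\begin{equation}\label{eq:grid}
\max_{0\le h\le H}r_h(k)\le\max_{i\le J}r_{h_i}(k)+a^2/m .
\end{equation}

\emph{Averages over horizons.} Let $\pi$ be a probability vector. The stacked process $v^\pi_t=(\sqrt{\pi_i}\,v_{t+h_i})_{i\le J}$ is obtained from $v$ by a filter that is an isometry at each frequency. Hence $\|v^\pi\|_*=a$. Apply Lemmas \ref{lem:weak} and \ref{lem:gauss} to $x_t^\pi=\cP_tv_t^\pi$, with $\gamma=d=m$. The numbers $\varepsilon_i(\pi)=\E_W\,r_{h_i}(W^\top x^\pi)$ then satisfy
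\begin{equation}\label{eq:avg}
\sum_i\pi_i\,\varepsilon_i(\pi)<C_1a^2/m\qquad\text{for every }\pi,
\end{equation}
where $C_1$ is an absolute constant.

\emph{Choice of weights.} The function $r_{h_i}(W^\top x^\pi)$ is bounded by $a^2$ and is an infimum of continuous functions of $\pi$. By Fatou's lemma, $\varepsilon_i$ is upper semicontinuous. The sets
\[
U_i=\{\pi:\ \pi_i>0,\ \varepsilon_i(\pi)<C_1a^2/m\}
\]
are therefore open in the simplex, and they cover it by \eqref{eq:avg}. Shrink them to closed sets $K_i\subset U_i$ that still cover it. Each face of the simplex is then covered by the sets $K_i$ indexed by its vertices. Closed sets with this property have a common point \citep{KKM1929}. Fix such a point $\pi$, so that $\varepsilon_i(\pi)<C_1a^2/m$ for all $i$.

\emph{All horizons at once.} The error $r_{h_i}(W^\top x^\pi)$ depends only on the column span of $W$, and does not increase when this span grows. Let $\mathcal B_i$ be the family of spans for which it exceeds $2C_1a^2/m$. By Markov's inequality, $m$ Gaussian columns span a member of $\mathcal B_i$ with probability at most $1/2$. By Lemma \ref{lem:thr}, $2m$ columns do so with probability at most $e^{-c\sqrt m}$. For $m$ large, $Je^{-c\sqrt m}<1$. Hence some matrix with $2m$ columns avoids every $\mathcal B_i$, and \eqref{eq:grid} completes the proof.\qed

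\subsection*{Proof of Theorem \ref{thm1}}

\emph{Part (a).} If $n\ge1$, choose $W_1$ by Lemma \ref{lem:first}. The first step uses $15n(H+1)\le30m$ features. For $h\le H$, the coordinates of $\widetilde\chi_{t+h}$ lie in the span of $\cH_t(\xi)$ and the coordinates of $\xi_{t+1},\dots,\xi_{t+h}$. So the coordinates of $\cP_t\widetilde\chi_{t+h}$ lie in $\cH_t(k^{(1)})$.

The process $\widetilde\chi$ is a filter of $15n$ series, so the spectral density of $\chi^{(n)}-\widetilde\chi$ has rank at most $16n$. Lemma \ref{lem:first} and \eqref{eq:rank} give $\|\chi^{(n)}-\widetilde\chi\|_*\le CnG_n$. By Minkowski's inequality, $\|\chi^{(m)}-\chi^{(n)}\|_*\le\sum_{j=n+1}^ms_j$. Thus $v=\chi^{(m)}-\widetilde\chi$ satisfies $\|v\|_*\le CA_H(m)$, and this also holds when $n=0$.

Choose $k^{(2)}$ for $v$ by Theorem \ref{thm2}. Since $y=\widetilde\chi+v+(y-\chi^{(m)})$, the triangle inequality in \eqref{eq:R} gives, for every $h\le H$,
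\[
R_h(k)^{1/2}\le0+CA_H(m)/\sqrt m+B_m^{1/2}.
\]

\emph{Part (b): a family of processes.} Put $\beta_i=G_n$ for $i\le n$ and $\beta_i=s_i$ for $i>n$. This sequence is nonincreasing, and $\beta_1+\dots+\beta_m=A_H(m)$.

If $n\ge1$, divide $\T$ into $n$ sets of equal measure, each symmetric under conjugation. For $i\le n$, let $\phi_i$ be the outer function with $\phi_i(0)>0$ whose modulus on the $l$-th set is $s_{i+l}$, the index being reduced modulo $n$ to $\{1,\dots,n\}$. It has real coefficients, and $\phi_i(0)=\exp\int\log|\phi_i|=G_n$. For $i>n$ let $\phi_i$ be the constant $s_i$. Then $\phi_i(0)=\beta_i$ for all $i$.

Take an integer $q\ge m$ and integers $J_1,\dots,J_q\in\{1,\dots,H\}$. Put $J=\sum_iJ_i$ and $\kappa=s_J$. Let $x_{ij,t}$, for $i\le q$ and $j\le J_i$, be independent standard Gaussian white noises, and put
\[
e_{it}=J_i^{-1/2}\sum_{j=1}^{J_i}x_{ij,t-j},\qquad z_{it}=\phi_i(L^H)e_{it}.
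\]
The panel $y_t$ has the $2J$ coordinates
\[
(2J_i)^{-1/2}z_{i,t-H+j}\quad\text{and}\quad2^{-1/2}\kappa\,x_{ij,t},\qquad i\le q,\ j\le J_i .
\]
Clearly $\cH_t(y)=\cH_t(x)$. Let $\Phi$ be the transfer function from $x$ to $y$. At $\zeta\in\T$, the matrix $2\Phi^*\Phi-\kappa^2I$ is block diagonal, and its $i$-th block is $|\phi_i(\zeta^H)|^2$ times a projection of rank one. The nonzero eigenvalues of $f=\Phi\Phi^*$ are thus $(s_j^2+\kappa^2)/2$ for $j\le q$ and $\kappa^2/2$ for $q<j\le J$. Hence $y\in\cF(s)$.

\emph{Part (b): the error.} Let $\mathcal I$ be the span of the variables $x_{ij,t}$ at the single time $t$. The vector $y_{t+H}$ includes the coordinates $(2J_i)^{-1/2}z_{i,t+j}$. Now $z_{i,t+j}-\beta_ie_{i,t+j}$ involves only $e_{iu}$ with $u\le t+j-H\le t$, and these lie in $\cH_{t-1}(x)$. So the corresponding coordinate of $\cP_ty_{t+H}$ has projection $2^{-1/2}(\beta_i/J_i)\,x_{ij,t}$ on $\mathcal I$. These projections are mutually orthogonal.

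Let $k$ consist of $m'\le m/4$ causal features. Their values before time $t$ are orthogonal to $\mathcal I$. Hence the projection of $\cH_t(k)$ on $\mathcal I$ has dimension at most $m'$. Form the list in which $(\beta_i/J_i)^2$ appears $J_i$ times for each $i\le q$. Projection does not increase distances, so the Eckart--Young theorem gives
\begin{equation}\label{eq:list}
R_H(k)\ge\tfrac12\times\big(\text{the sum of the list after removing its $m'$ largest entries}\big).
\end{equation}

First take all $J_i=1$ and $q$ large. Then \eqref{eq:list} gives $R_H(k)\ge B_m/4$.

Next take $q=m$ and $\tau=A_H(m)/(2m)$. Call $i\le m$ large if $\beta_i\ge\tau$. Put $J_i=\min(H,\lfloor\beta_i/\tau\rfloor)$ for large $i$, and $J_i=1$ otherwise. A large index contributes $J_i$ entries, each at least $\tau^2$. We show that there are at least $m/2$ such entries.
\begin{itemize}
\item If $\beta_1<H\tau$, then $J_i\ge\beta_i/(2\tau)$ for every large $i$. The large $\beta_i$ sum to at least $A_H(m)-m\tau=m\tau$, so their $J_i$ sum to at least $m/2$.
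\item If $\beta_1\ge H\tau$ and $n\ge1$, the first $n$ indices are large and contribute $nH\ge m/2$ entries.
\item If $\beta_1\ge H\tau$ and $n=0$, the first index contributes $H>m$ entries.
\end{itemize}
Thus \eqref{eq:list} gives $R_H(k)\ge m\tau^2/8=A_H(m)^2/(32m)$. One of the two terms of $\Psi_H(m)$ is at least $\Psi_H(m)/2$, and the corresponding process proves (b).\qed

\subsection*{Proof of Corollaries \ref{cor1} and \ref{cor2}}

For $s_j=j^{-\alpha}$ we have $B_m\asymp m^{1-2\alpha}$, and $nG_n\asymp n^{1-\alpha}$ when $n\ge1$. Put $M=\min(m,H)$, so that $\max(n,1)\asymp m/M$. Then $A_H(m)$ has order $m^{1-\alpha}$, $\log(1+M)$ or $(m/M)^{1-\alpha}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The resulting rates change by bounded factors when $m$ is multiplied by a constant. Theorem \ref{thm1} now gives Corollary \ref{cor1}(a), with the trivial bound $\cR_H(m)\le\sum_js_j^2$ covering bounded $m$.

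For $s_j=e^{-j}$ we have $\Psi_H(m)\asymp(1+n)^2e^{-n}/m$. This lies between $ce^{-m/H}/m$ and $Ce^{-m/(2H)}/m$. The solution of $xe^x=a$ has order $\log(1+a)$ uniformly in $a>0$, which gives Corollary \ref{cor1}(b).

For Corollary \ref{cor2}, write $\ell=\log(1/\delta)$. For the upper bound, take $s_j^2=\int\lambda_j+2^{-j}\delta$, so that $\sum_{j\le r}s_j^2\le2$ and $B_r\le2\delta$. For $n\ge r$, apply the inequality of arithmetic and geometric means separately to $j\le r$ and to $r<j\le n$. This gives $G_n^2\le4\delta^{1-r/n}/n$. Also $\sum_{j=r+1}^ms_j\le(2m\delta)^{1/2}$. With $m=nH$ we obtain
\[
\Psi_H(m)\le C\delta\big(1+\delta^{-r/n}/H\big).
\]
If $H\le1/\delta$, the choice $n=\max\{r,\lceil r\ell/\log(1+H)\rceil\}$ makes this at most $C\delta$. If $H>1/\delta$, take $m=\lceil r/\delta\rceil$ and use $A_H(m)\le\sum_{j\le m}s_j\le(2r)^{1/2}+(2m\delta)^{1/2}$. In both cases Theorem \ref{thm1}(a) gives the stated number of features.

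For the lower bound, put $H_0=\lfloor1/(256K\delta)\rfloor\ge1$ and $s_j^2=1/(2r)$ for $j\le r$. If $H\le H_0$, let $n=\lfloor r\ell/\log(256KH)\rfloor\ge r$ and $m=nH$. Take $s_j^2=\delta/(2n)$ for $r<j\le n$, and later terms with $B_n\le\delta/2$. Then $\Psi_H(m)\ge\delta^{1-r/n}/(2H)\ge128K\delta$. If $H>H_0$, let $m=rH_0$ and take any tail with $B_r\le\delta$. Then $n\le r\le m$ and $A_H(m)\ge(r/2)^{1/2}$, so $\Psi_H(m)\ge1/(2H_0)\ge128K\delta$. In both cases $\cF(s)$ lies in the class of the corollary. By Theorem \ref{thm1}(b), more than $m/4$ features are needed for $R_H\le K\delta$, and $m$ has the stated order.\qed

\subsection*{Proof of Proposition \ref{prop}}

The process $(z_t,0,\dots,0)^\top$ has dynamic rank one and approximates $y_t$ with error $J\kappa^2$. This proves the first claim.

For any $W$ there is a $J\times m$ matrix $V$ with orthonormal columns such that $\cH_t(W^\top y)$ lies in the closed span of $\cH_t(z)$ and $\cH_\infty(V^\top x)$. Let $z_t^\perp$ be the residual of $z_t$ after projection onto $\cH_\infty(V^\top x)$. Its spectral density is $2-p$, where
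\[
p(\zeta)=J^{-1}\big|V^\top(\zeta,\zeta^2,\dots,\zeta^J)^\top\big|^2\in[0,1],\qquad\int p=m/J .
\]
The squared distance of $z_{t+1}$ from the closed span above is the one-step prediction error of $z^\perp$. By the Szeg\H{o}--Kolmogorov formula it equals $\exp\int\log(2-p)$. This is at least $2^{1-m/J}$, because $\log(2-p)\ge(1-p)\log2$. The optimal forecast of $z_{t+1}$ has error $\E\eta_{t+1}^2=1$, so $R_1(k)\ge2^{1-m/J}-1$.\qed

\end{document}
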